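# Divergence of approximate matrix multiplication for metals with resonant Fermi surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiplication of truncated matrices, the sparse approximate matrix multiplication algorithm (SpAMM), and their combination. For $n\times n$ matrices with exponential decay, their Frobenius error is $O(n^{1/2})$ and almost linear in the threshold $\tau$ [A. G. Artemov, arXiv:1906.08148]. We show that convergence uniform in $n$ does not extend to metals. We square a zero-temperature density matrix with element-wise thresholds, divide the error by $n^{1/2}$, and let $n\to\infty$. For an explicit finite-range Hamiltonian on the cubic lattice, this error *grows* as $\tau\to0$. It is asymptotic to $C\tau^{-1/4}$ for truncation and to $C'\tau^{-1/8}$ for the other two methods. On the square lattice it has a positive limit. When the Fermi sea is a spherical shell, convergence depends on the arithmetic of the radii. In two dimensions, the methods fail exactly when the ratio of the radii is a reduced fraction $p/q$ with $p+q$ odd. In three dimensions, they diverge at these ratios and have unbounded error on a residual set of radii, yet converge at a power rate for almost all radii.

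## 1. Introduction

Many linear scaling electronic structure methods spend most of their time multiplying matrices. In density matrix purification, a matrix is squared repeatedly as it approaches the projector onto the occupied states of a Hamiltonian. The products are made affordable by discarding whatever falls below a threshold $\tau$: input elements, products of elements, or both.

A fixed matrix is multiplied exactly once $\tau$ is small enough. What matters for linear scaling is whether a given error per row can be reached with a threshold independent of the matrix size. Artemov [1] introduces both exponential and algebraic decay, and derives error estimates in the exponential case, which covers insulators. In a metal at zero temperature with a curved Fermi surface, the density matrix decays only as $r^{-(d+1)/2}$ with the distance $r$ in dimension $d$; see [14].

One might still expect convergence, at a slower rate. The density matrix has spectral norm one, and the discarded part of each row tends to zero in the Euclidean norm. We show that this expectation is false for a fixed crystal with one orbital per site and finite-range hopping. In three dimensions, tightening the threshold makes the computed square arbitrarily worse than the zero matrix.

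The cause is a resonance. Each sheet of the Fermi surface contributes an oscillation to the matrix elements. The function $\cos2\theta+\cos\theta$ has mean zero, but its maximum is $2$ and its minimum is $-9/8$. Removing its small values can therefore leave a nonzero mean, which adds up coherently in the product.

**Related work.** SpAMM is due to Challacombe and Bock [4], who propose it for both kinds of decay. After experiments on a metallic nanotube, they leave its error control for metals in doubt. Apart from the estimates of [1], there is a general bound containing a factor $n^2$ [5], and a computable bound for selecting $\tau$ for given matrices [2]. Benzi, Boito and Razouk [3] analyze the decay and sparse approximation of density matrices. These works give upper bounds on the error. We know of no earlier proof of divergence for the density matrix of a fixed local Hamiltonian.

For translation-invariant matrices, truncation is greedy approximation of a Fourier series, and the error of the truncated square is governed by the $L^4$ norm. The closest result is that of Konyagin and Temlyakov [8]. Greedy sums of an $L^4$ function converge in $L^4$ if its $j$-th largest coefficient is $o(j^{-3/4})$, and this condition is sharp. Their counterexamples, like Körner's for pointwise convergence [9], are functions built for the purpose. Here the function is the indicator of a smooth domain, and the coefficient sizes do not decide the outcome. Moreover, SpAMM is not a product of greedy sums. Spherical partial sums of radial functions, a linear method, are studied in [10].

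The appearance of a mean when two commensurate frequencies pass through an odd nonlinearity is known in physics as harmonic mixing, and so is the condition that $p+q$ be odd [11]. We borrow this mechanism.

**Outline and structure.** The main contributions are the asymptotic formula for the error (Theorem 3.4), the divergent examples (Theorems 4.1 and 4.2), and convergence for almost all three-dimensional shells (Theorem 4.3). Section 2 describes the algorithms. Section 3 contains the general error estimate, and Section 4 treats two model problems. Section 5 discusses the scope of the results. All proofs are in Appendix A.

## 2. The three algorithms

Let $d\in\{2,3\}$, $\lambda=(d+1)/2$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. For $g\in\ell^2(\mathbb Z^d)$ write $\hat g(k)=\sum_x g(x)e^{-ik\cdot x}$. Norms on $\mathbb T^d$ use normalized measure.

A real translation-invariant Hamiltonian on $\mathbb Z^d$ is given by its symbol $F$, which we take to be a smooth, real, even function on $\mathbb T^d$. It has finite range if $F$ is a trigonometric polynomial. With chemical potential zero, the Fermi sea is $\Omega=\{F<0\}$, and we assume that its boundary has measure zero. The density matrix has elements $a(x-y)$, where
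$$a(x)=(2\pi)^{-d}\int_\Omega e^{ik\cdot x}\,dk .$$
Thus $\hat a=1_\Omega$, $|a|\le1$ and $a*a=a$. On a periodic cell with $n=L^d$ sites, the density matrix $D_n$ is the convolution with eigenvalues $\hat a(k)$, $k\in(2\pi/L)\mathbb Z^d$.

As in the analysis in [1], the matrix hierarchy goes down to single elements.

- *Truncmul* zeroes the input elements of magnitude below $\tau$ and multiplies exactly.
- *SpAMM* recursively skips a block product when the product of the two Frobenius norms is below $\tau$. The norm of a block dominates its elements, so exactly the scalar products of magnitude below $\tau$ are skipped, for any ordering of the sites.
- *Hybrid* applies SpAMM to the truncated matrices. All elements have magnitude at most one, so its output equals that of SpAMM.

On the infinite lattice, put
$$a_\tau=a\,1\{|a|\ge\tau\},\qquad \Pi_\tau(x)=\sum_{y+z=x}a(y)a(z)\,1\{|a(y)a(z)|\ge\tau\}.$$
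The errors per row are
$$e_{\rm tr}(\tau)=\|a_\tau*a_\tau-a*a\|_2,\qquad e_{\rm sp}(\tau)=\|\Pi_\tau-a*a\|_2 ,$$
and the second covers both SpAMM and Hybrid.

## 3. Error estimate

We first connect these quantities with finite matrices. Call $\tau>0$ *regular* if it differs from all numbers $|a(y)|$ and $|a(y)a(z)|$. This excludes only countably many thresholds.

**Lemma 3.1.** *Let $\hat a:\mathbb T^d\to[0,1]$ be even and Riemann integrable, and let $\tau$ be regular. Let $E_n$ be the error matrix of one of the methods applied to $D_nD_n$, and let $e(\tau)$ be the corresponding error per row. Then*
$$\lim_{n\to\infty}n^{-1/2}\|E_n\|_F=e(\tau).$$
*Moreover, $e(\tau)$ is continuous at $a$ in the $\ell^2$ norm, among such kernels.*

Since $\|D_n^2\|_F\le n^{1/2}$, the value $e(\tau)$ is also a lower bound for the limiting relative error. Next we describe the far field of a metal.

**Definition 3.2.** Let $[x]$ denote the class of $x\in\mathbb Z^d$ in $\mathcal C=(\mathbb Z/2\mathbb Z)^d$. The kernel $a$ *has a profile* if
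$$a(x)=W(x)\,P_{[x]}\big(H(x)\,\omega\big)+o(|x|^{-\lambda}),\qquad |x|\to\infty, \tag{3.1}$$
where

1. $W$ is positive and continuous on $\mathbb R^d\setminus\{0\}$, and homogeneous of degree $-\lambda$;
2. $H$ is the support function of a convex body whose boundary is smooth and has positive Gaussian curvature;
3. $\omega\in\mathbb R^\ell$ has rationally independent coordinates;
4. each $P_c$, $c\in\mathcal C$, is a real trigonometric polynomial on $\mathbb T^\ell$ with mean zero.

We regard $P_c$ as a random variable on $\mathbb T^\ell$ with the uniform measure.

**Definition 3.3.** A profile is *resonant* if $\mathbb E P_c^{\,j}\ne0$ for some $c\in\mathcal C$ and some odd $j$.

**Theorem 3.4.** *Let $d\in\{2,3\}$ and $\hat a=1_\Omega$, and assume that $a$ has a profile. Then the limits*
$$C_{\rm tr}=\lim_{\tau\to0}\tau^{\frac{d-2}{d+1}}\,e_{\rm tr}(\tau),\qquad C_{\rm sp}=\lim_{\tau\to0}\tau^{\frac{d-2}{2(d+1)}}\,e_{\rm sp}(\tau)$$
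*exist and are finite. Both are positive if the profile is resonant, and both are zero otherwise.*

For $d=2$ the powers of $\tau$ disappear, so the theorem is a necessary and sufficient condition for convergence. For $d=3$ it says that the errors grow at most as $\tau^{-1/4}$ and $\tau^{-1/8}$, and that these rates are attained exactly at resonance.

## 4. Results on model problems

### 4.1. A finite-range Hamiltonian

Define
$$F(k)=h(k)\,h(2k),\qquad h(k)=d-\tfrac12-\sum_{j=1}^d\cos k_j . \tag{4.1}$$
This Hamiltonian couples sites at most three lattice steps apart. Every sheet of its Fermi surface is analytic and has positive curvature, and $\nabla F\neq0$ there.

**Theorem 4.1.** *For the Hamiltonian (4.1) with $d=3$, there are $C_{\rm tr},C_{\rm sp}>0$ such that*
$$e_{\rm tr}(\tau)\sim C_{\rm tr}\,\tau^{-1/4},\qquad e_{\rm sp}(\tau)\sim C_{\rm sp}\,\tau^{-1/8},\qquad\tau\to0. \tag{4.2}$$
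*With $d=2$, both errors tend to positive constants.*

In three dimensions, therefore, every sufficiently small regular threshold gives a relative error as large as we please on all sufficiently large cells.

### 4.2. Spherical shells

Now let
$$\Omega=\{\kappa_1<|k|<\kappa_2\},\qquad 0<\kappa_1<\kappa_2<\pi,\qquad \rho=\kappa_1/\kappa_2. \tag{4.3}$$
This is the Fermi sea of any smooth even symbol that equals $(|k|^2-\kappa_1^2)(|k|^2-\kappa_2^2)$ near the ball $|k|\le\kappa_2$ and is positive elsewhere. The elements of such a Hamiltonian decay faster than every power of the distance.

**Theorem 4.2.** *The kernel of (4.3) has a profile, which is resonant exactly when $\rho=p/q$ in lowest terms with $p+q$ odd. Furthermore:*

1. *For $d=2$, both errors have positive limits at these ratios and tend to zero at all others.*
2. *For $d=3$, (4.2) holds at these ratios with positive constants. For a residual set of pairs $(\kappa_1,\kappa_2)$, both errors are unbounded as $\tau\to0$.*

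Thus failure is typical for three-dimensional shells in the sense of Baire category. In the sense of measure, the opposite is true.

**Theorem 4.3.** *Let $d=3$, and let $\rho\in(0,1)$ satisfy*
$$\inf_{m\in\mathbb Z^2\setminus\{0\}}|m|^{1+\varepsilon}\,|m_1+m_2\rho|>0\quad\text{for every }\varepsilon>0. \tag{4.4}$$
*Then, for almost every $\kappa_2\in(0,\pi)$, the shell (4.3) satisfies*
$$e_{\rm tr}(\tau)+e_{\rm sp}(\tau)=O(\tau^{1/500}),\qquad \tau\to0.$$

Almost every $\rho$ satisfies (4.4), so all three methods converge for almost every pair of radii. All these shells have the same decay rate $|x|^{-2}$. The rate of decay therefore cannot tell convergence from divergence.

## 5. Discussion and concluding remarks

The estimates of [1] have no size-uniform counterpart for all metals in two or three dimensions, however slow a rate of convergence one accepts. This remains so for periodic finite-range Hamiltonians with smooth, curved Fermi surfaces.

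The failure comes from selecting elements by magnitude. If $a(x)$ is instead multiplied by a smooth cutoff $\chi(x/N)$, its symbol stays bounded, and the error per row of its square is $O(N^{-1/2})$; see (A.2). In three dimensions, the elements kept by truncation lie within a distance of order $N=\tau^{-1/2}$. With that radius, the smooth cutoff has error $O(\tau^{1/4})$ for (4.1), while Truncmul has error of order $\tau^{-1/4}$.

Dense leaf blocks do not restore a general guarantee. Let $Q$ be a rank-one orthogonal projector of the leaf size. Then $D_n\otimes Q$ is the density matrix of the finite-range symbol $F\,Q+(I-Q)$. Thresholding its blocks by Frobenius norm gives exactly the errors above.

The example also leaves a trace within the class treated in [1]. At temperature $\epsilon>0$, the symbol $(1+e^{F/\epsilon})^{-1}$ for (4.1) is analytic, so the matrices decay exponentially, uniformly in $n$. Let $d=3$. By Lemma 3.1 and Theorem 4.1, for every $M$ there are $\tau<1/M$ and $\epsilon>0$ such that all three relative errors exceed $M$ for all large $n$.

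Our results are asymptotic. We have not evaluated the constants, and we make no claim that the growth is visible at thresholds used in practice. The exponent $1/500$ is not optimized. For non-resonant three-dimensional profiles outside Theorem 4.3, we prove only the little-$o$ bounds of Theorem 3.4.

## Appendix A. Proofs of Lemmas and Theorems

We write $X\lesssim Y$ for $X\le CY$, and $\mathrm e(u)=e^{2\pi iu}$. We use four classical results.

**(T1)** [7] Let $K=-K$ be a convex body with smooth boundary of positive Gaussian curvature and with support function $H$. Put $\phi=(d+1)\pi/4$. Then
$$b_K(x):=(2\pi)^{-d}\int_Ke^{ik\cdot x}dk=W(x)\cos(H(x)-\phi)+O(|x|^{-\lambda-1}),$$
with $W$ as in Definition 3.2.

**(T2)** [6, Theorems 2.1 and 2.2] Consider $\sum_j\mathrm e(\varphi(j))$ over an interval of length at most $N$, where $N\ge1$. If $\varphi'$ is monotone and stays at distance at least $\delta$ from $\mathbb Z$, the sum is $O(1/\delta)$. If $|\varphi''|\asymp\delta$, it is $O(N\delta^{1/2}+\delta^{-1/2})$.

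**(T3)** [13, Lemma 2.4] If $|\vartheta-p/q|\le q^{-2}$ with $p,q$ coprime, then, uniformly in real $\zeta$,
$$\Big|\sum_{|j|\le N}\mathrm e(\vartheta j^2+\zeta j)\Big|\le C_\varepsilon N^\varepsilon\big(Nq^{-1/2}+N^{1/2}+q^{1/2}\big).$$

**(T4)** (Selberg; see [12].) For a compact interval $J$ and $T>0$, there are continuous integrable functions $B_-\le1_J\le B_+$ with $\int|B_\pm-1_J|\le2\pi/T$, whose transforms $\hat B_\pm(t)=\int B_\pm(v)e^{-itv}dv$ vanish for $|t|>T$.

### A.1. Proof of Lemma 3.1

The kernel of $D_n$ is $a_L(x)=L^{-d}\sum_k\hat a(k)e^{ik\cdot x}$. Restrict it to a period cell centered at the origin and extend it by zero. Riemann sums and Parseval's identity give $a_L\to a$ pointwise and $\|a_L\|_2\to\|a\|_2$. Hence $a_L\to a$ in $\ell^2$. In the same way, the kernel of $D_n^2$ tends to $a*a$.

Convergence in $\ell^2$ implies uniform convergence, and $a(x)\to0$ at infinity. For regular $\tau$, the retained elements and products are therefore eventually indexed by the same finite sets as for $a$. So the approximate squares converge as well. Every row of $E_n$ has norm $n^{-1/2}\|E_n\|_F$, which proves the first claim. The second follows by the same argument and the bound $\|a'*a'-a*a\|_2\le2\|a'-a\|_2$. ∎

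### A.2. Proof of Theorem 3.4

Let $\Psi(X,X')$ be one of the bounded functions
$$\Psi_{\rm tr}=XX'\,1\{|X|<1,\ |X'|<1\},\qquad \Psi_{\rm sp}=XX'\,1\{|XX'|<1\}.$$
We write $P'_c$ for $P_c$ evaluated at an independent uniform point.

**Lemma A.1.** *For a real, continuous, compactly supported $\psi$ on $\mathbb R^d$, put*
$$U_R(x)=R^{-2\lambda}\sum_{y+z=x}\psi(y/R)\,\psi(z/R)\,\Psi\big(R^\lambda a(y),R^\lambda a(z)\big).$$
*Then $R^{2-d}\|U_R\|_2^2\to2^{-d}\sum_c\|G_c\|_{L^2(\mathbb R^d)}^2$ as $R\to\infty$, where*
$$G_c(v)=2^{-d}\sum_{c'+c''=c}\int\psi(u)\,\psi(v-u)\,\mathbb E\,\Psi\big(W(u)P_{c'},W(v-u)P'_{c''}\big)\,du .$$

*Proof.* We first show that, for any such $\psi$ and any fixed $\xi\neq0$,
$$\sup_k\Big|\sum_y\psi(y/R)\,e^{i\xi H(y)-ik\cdot y}\Big|=o(R^d). \tag{A.1}$$
Away from the origin, the Hessian of $H$ is positive semidefinite and its kernel is the radial direction. So $\partial_1^2H\asymp1/R$ on the $R$-dilate of any closed box that avoids the first coordinate axis. By (T2) in the variable $y_1$, the unweighted sum over this dilate is $O(R^{d-1/2})$. Approximating $\psi$ in the Riemann sense by step functions on such boxes gives (A.1).

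Now give mass $R^{-3d}$ to each solution of $y_1+y_2=y_3+y_4$ in $\mathbb Z^d$, and record
$$(u_j,c_j,\theta_j)=\big(y_j/R,\ [y_j],\ H(y_j)\omega\big),\qquad j=1,\dots,4.$$
We claim that these measures converge vaguely to the product of three measures: $du_1du_2du_3$ on $\{u_1+u_2=u_3+u_4\}$, the uniform probability on $\{c_1+c_2=c_3+c_4\}$, and the uniform probability on $\mathbb T^{4\ell}$.

It suffices to test against products $\prod_j\psi_j(u_j)\eta_j(c_j)e^{im_j\cdot\theta_j}$, where the $\eta_j$ are characters of $\mathcal C$. If all $m_j$ vanish, we get Riemann sums. Suppose that $m_1\ne0$, say, and let $f_j(y_j)$ be the $j$-th factor. By Fourier inversion, the sum is at most
$$R^{-3d}\,\|\hat f_1\|_\infty\|\hat f_2\|_\infty\|f_3\|_2\|f_4\|_2 .$$
This is $o(1)$ by (A.1), because $m_1\cdot\omega\ne0$ and $\eta_1$ only shifts $k$. The claim follows.

Since $2-d-4\lambda=-3d$, the quantity $R^{2-d}\|U_R\|_2^2$ is the integral of a uniformly bounded function against these measures. The region where some $|u_j|<\delta$ contributes $O(\delta^d)+o(1)$. Elsewhere, (3.1) gives $R^\lambda a(y_j)=W(u_j)P_{c_j}(\theta_j)+o(1)$ uniformly.

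The discontinuities of the limiting integrand form a null set. Indeed, for fixed $c_j$ and $\theta_j$, homogeneity of $W$ shows that each ray in $(u_1,u_2,u_3)$ with all $u_j\ne0$ meets them finitely often. We may therefore pass to the limit, and setting $v=u_1+u_2$ gives the formula. ∎

*Preliminaries.* Fix a smooth compactly supported $\chi$ with $0\le\chi\le1$ and $\chi=1$ on the unit ball. For $\Lambda\ge1$ put $\psi=\chi(\cdot/\Lambda)$ and $b(x)=\psi(x/R)a(x)$. The symbol $\hat b$ is an integral of translates of $1_\Omega$ against the Fourier transform of $\chi$, so $\|\hat b\|_\infty\lesssim1$. Since $|a(x)|\lesssim(1+|x|)^{-\lambda}$,
$$\|b*b-a*a\|_2\lesssim\|b-a\|_2\lesssim(\Lambda R)^{-1/2}. \tag{A.2}$$

For a bounded random variable $X$ of mean zero, define for $t>0$
$$\Gamma_X(t)=\mathbb E\big[tX\,1\{|tX|<1\}\big]=-\mathbb E\big[tX\,1\{|tX|\ge1\}\big].$$
This function is bounded and vanishes for small $t$. The second expression gives
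$$\int_0^\infty\Gamma_X(t)\,t^{-j-1}dt=-\frac{\mathbb EX^j}{j-1},\qquad j=3,5,\dots \tag{A.3}$$

If the profile is not resonant, every $P_c$ has a symmetric distribution, since a bounded variable is determined by its moments. Both functions $\Psi$ are odd in each argument, so all $G_c$ vanish. If the profile is resonant, we choose an odd $j\ge3$ and a character $\eta:\mathcal C\to\{\pm1\}$ with
$$\mu:=\sum_c\eta(c)\,\mathbb EP_c^{\,j}\ne0 .$$

*Truncmul.* Let $\tau=R^{-\lambda}$. Take $\Lambda$ so large that $|a(x)|<\tau$ for $|x|\ge\Lambda R$, and $W(u)\max_c\|P_c\|_\infty<1$ for $|u|\ge\Lambda$. Put $\delta=b\,1\{|a|<\tau\}$. Then $a_\tau=b-\delta$, and $\delta*\delta=U_R$ with $\Psi=\Psi_{\rm tr}$.

We have $\|b*\delta\|_2\lesssim\|\delta\|_2\to0$. Together with (A.2), this gives $e_{\rm tr}=\|U_R\|_2+o(1)$. As $R^{1-d/2}=\tau^{(d-2)/(d+1)}$, Lemma A.1 shows that $C_{\rm tr}$ exists, and that it vanishes without resonance.

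In the resonant case, put $\Gamma=\sum_c\eta(c)\Gamma_{P_c}$ and $g=\Gamma\circ W$. The function $g$ is bounded and is supported where $\psi=1$, so
$$\sum_c\eta(c)G_c=2^{-d}\,g*g .$$
If $C_{\rm tr}=0$, then $g*g=0$, and taking Fourier transforms gives $g=0$ almost everywhere. By homogeneity of $W$, also $\Gamma=0$ almost everywhere. This contradicts (A.3), since $\mu\ne0$.

*SpAMM.* Let $\tau=R^{-2\lambda}$ and $\Psi=\Psi_{\rm sp}$. Then $\Pi_\tau=b*b-U_R+\Pi^{\rm far}$, where $\Pi^{\rm far}$ sums the retained products with weight $1-\psi(y/R)\psi(z/R)$.

A retained product has $(1+|y|)(1+|z|)\lesssim R^2$. Suppose that the longer of $y,z$ has length in $(Z,2Z]$. The shorter then has length $O(R^2/Z)$. By the inequality $\|f*g\|_2\le\|f\|_1\|g\|_2$, these terms have norm
$$\lesssim(R^2/Z)^{d-\lambda}Z^{-1/2}=R^{d-1}Z^{-d/2}.$$
Summing over $Z=\Lambda R,2\Lambda R,\dots$ gives $\|\Pi^{\rm far}\|_2\lesssim\Lambda^{-d/2}R^{d/2-1}$. Hence, for each fixed $\Lambda$,
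$$R^{1-d/2}e_{\rm sp}=C_\Lambda+O(\Lambda^{-d/2})+o(1),$$
where $C_\Lambda^2$ is the limit in Lemma A.1. Thus $C_{\rm sp}$ exists and equals $\lim_{\Lambda\to\infty}C_\Lambda$. It vanishes without resonance.

Suppose that the profile is resonant and $C_{\rm sp}=0$. Now put
$$\Gamma=\sum_{c,c'}\eta(c)\eta(c')\,\Gamma_{P_cP'_{c'}},\qquad G(v)=\int\Gamma\big(W(u)W(v-u)\big)\,du .$$
For fixed $v$, the integrand is bounded and has bounded support. So $\sum_c\eta(c)G_c\to2^{-d}G$ pointwise as $\Lambda\to\infty$. Fatou's lemma gives $G=0$ almost everywhere.

Take $d/(2\lambda)<s<d/\lambda$. Polar coordinates in $(u,u')\in\mathbb R^{2d}$ give
$$0=\int G(v)\,|v|^{2\lambda s-2d}dv=\frac1{2\lambda}\int_{S^{2d-1}}\frac{W(u)^sW(u')^s}{|u+u'|^{2d-2\lambda s}}\,dS\ \cdot\int_0^\infty\Gamma(t)\,t^{-s-1}dt .$$
On the sphere, the sets $u=0$, $u'=0$ and $u+u'=0$ are disjoint and have codimension $d$. The singularities there have order less than $d$. So the spherical integral is finite and positive. The same calculation with $|\Gamma|$ justifies the use of Fubini's theorem.

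The last integral thus vanishes on an interval of $s$. It is analytic for $\operatorname{Re}s>0$, so it vanishes at $s=j$. But (A.3) gives it the value $-\mu^2/(j-1)\neq0$ there, a contradiction. ∎

### A.3. Proof of Theorem 4.1

The set $K=\{h\le0\}$ lies in $[-\pi/3,\pi/3]^d$, where the Hessian of $h$ is at least $\frac12I$. Since $h(0)<0$, (T1) applies to $K$.

The set $\{h(2k)\le0\}$ consists of the $2^d$ bodies $\frac12K+\pi\nu$, $\nu\in\{0,1\}^d$. The one with $\nu=0$ lies in the interior of $K$, and the others are disjoint from $K$. So, almost everywhere,
$$1_\Omega=1_K+\sum_\nu1_{K/2+\pi\nu}-2\cdot1_{K/2},$$
and therefore
$$a(x)=b_K(x)+\big(1\{[x]=0\}-2^{1-d}\big)\,b_K(x/2).$$
By (T1), this kernel has a profile with $\ell=1$, $\omega=\frac12$ and
$$P_c(\theta)=\cos(2\theta-\phi)+\alpha_c\cos(\theta-\phi),\qquad \alpha_c=2^\lambda\big(1\{c=0\}-2^{1-d}\big)\ne0 .$$
Its third moment is $\mathbb EP_c^3=\frac34\alpha_c^2\cos\phi$, which is nonzero for $d=2,3$. Apply Theorem 3.4. ∎

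### A.4. Proof of Theorem 4.2

Put $A_j=\kappa_j^{(d-1)/2}$. Applied to the unit ball, (T1) gives
$$a(x)=W(x)\big[A_2\cos(\kappa_2|x|-\phi)-A_1\cos(\kappa_1|x|-\phi)\big]+O(|x|^{-\lambda-1}).$$
If $\rho$ is irrational, take $\omega=(\kappa_2,\kappa_1)$. The profile changes sign under the shift by $(\pi,\pi)$, so it is not resonant.

If $\rho=p/q$, take $\omega=\kappa_2/q$ and $P(\theta)=A_2\cos(q\theta-\phi)-A_1\cos(p\theta-\phi)$. When $p$ and $q$ are both odd, $P(\theta+\pi)=-P(\theta)$, and again there is no resonance.

When $p+q$ is odd, expand $P^{p+q}$ in exponentials. In a constant term, the net multiplicities of the frequencies $q$ and $p$ are $j(p,-q)$ for an integer $j$. The degree forces $|j|\le1$, and parity excludes $j=0$. Hence
$$\mathbb EP^{p+q}=2^{1-p-q}\binom{p+q}{p}A_2^{\,p}(-A_1)^q\cos\big((p-q)\phi\big).$$
This is nonzero, because $p-q$ is odd and $\phi$ is $3\pi/4$ or $\pi$. Theorem 3.4 now gives all claims but the last.

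Let $d=3$. The resonant pairs $(\kappa_1,\kappa_2)$ are dense, and $a$ depends continuously on the pair in $\ell^2$. Given an integer $j\ge1$ and a resonant pair, choose a regular $\tau<1/j$ at which both errors exceed $j$. By Lemma 3.1, they exceed $j$ in a neighborhood of the pair. The union of these neighborhoods is open and dense, and the intersection of the unions over $j$ is residual. ∎

### A.5. Proof of Theorem 4.3

Fix $\rho$ satisfying (4.4), and let $\kappa=\kappa_2$ range over $I=[\kappa_0,\pi)$, with $\kappa_0>0$ arbitrary. Constants may depend on $\rho$ and $\kappa_0$. The letters $R,R',S,M$ denote powers of two that are at least one, and $T=R^{3/5}$. We write $X\lessapprox Y$ if $X\le C_\varepsilon R^\varepsilon Y$ for every $\varepsilon>0$.

The first lemma uses the circle method to reduce a radial lattice sum to the low frequencies of a one-dimensional transform.

**Lemma A.2.** *Let $f$ be Lipschitz and supported in $[R,4R]$, with $|f|\lesssim1$ and $|f'|\lesssim T$. Put $\tilde f(s)=\int f(r)r^{-is}\,dr/r$ and $g(x)=R^{-2}f(\kappa|x|)$, $x\in\mathbb Z^3$. Then*
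$$\int_I\|\hat g\|_4^2\,d\kappa\lessapprox R^{1/2}\sup_{|s|\le T}|\tilde f(s)|^2+R^{-1/10}.$$

*Proof. Step 1: quadratic sums.* Let $N=\lceil4R/\kappa_0\rceil$, and let $V(\vartheta)$ be the supremum over $\zeta$ of the left side of (T3). We claim that, for $0<\Delta\le1$,
$$\int_{\Delta\le|\vartheta|\le2\Delta}V^3\lessapprox\Delta^{-1/2}+\Delta R^{3/2},\qquad \int_{|\vartheta|\le\Delta}V^3\lessapprox R+\Delta R^{3/2}. \tag{A.4}$$
Let $v>v_0=\max(N^{1/2},\Delta^{-1/2})$ and $\Delta\le|\vartheta|\le2\Delta$. Dirichlet's theorem gives a reduced fraction with $q\le v^2$ and $|\vartheta-p/q|\le1/(qv^2)$. Since $v>v_0$, we have $1\le|p|\le4\Delta q$.

If $V(\vartheta)>3C_\varepsilon N^\varepsilon v$, then (T3) forces $q<N^2/v^2$. The set of such $\vartheta$ therefore has measure $O(\Delta N^2v^{-4})$. Integrating the distribution function gives $\int V^3\lessapprox\Delta v_0^3+\Delta N^2/v_0$, which is the first bound. The second follows by dyadic summation, using $V\lesssim R$ for $|\vartheta|\le R^{-2}$.

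*Step 2: logarithmic phases.* Let $\mathcal N$ be the set of integers in $[(R/\pi)^2,(4R/\kappa_0)^2]$. Put $\mathcal S_1=[-1,1]$ and $\mathcal S_S=\{S/2<|s|\le S\}$ for $S\ge2$, and define
$$Y_S(\vartheta)=\sup_{s\in\mathcal S_S}\Big|\sum_{\nu\in\mathcal N}\nu^{is/2}\,\mathrm e(-\vartheta\nu)\Big| .$$
We claim that
$$\int_{-1/2}^{1/2}Y_SV^3\,d\vartheta\lessapprox R^3/S+R^{3/2}S^{1/2}. \tag{A.5}$$
The phase has the monotone derivative $s/(4\pi\nu)-\vartheta$. The second part of (T2) gives $Y_S\lesssim S^{1/2}+R^2S^{-1/2}$, a bound which is trivial for $S=1$. Fix a small constant $c_0$. If $S\ge c_0R^2$, this bound and (A.4) prove (A.5).

Otherwise $|s|/(4\pi\nu)\le1/4$. Put $\Delta_0=S/R^2$, and fix a large constant $C$. On $\Delta_0/C\le|\vartheta|\le C\Delta_0$, the same bounds give a contribution
$$\lessapprox R^2S^{-1/2}\big(\Delta_0^{-1/2}+\Delta_0R^{3/2}\big)=R^3/S+R^{3/2}S^{1/2}.$$
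Elsewhere, the first part of (T2) gives $Y_S\lesssim1/\max(\Delta_0,|\vartheta|)$; for $S=1$ and small $\vartheta$ this is again trivial. By (A.4), small $\vartheta$ contribute $\lessapprox R^3/S+R^{3/2}$, and large $\vartheta$ contribute $\lessapprox R^3S^{-3/2}+R^{3/2}$. This proves (A.5).

*Step 3: averaging over $\kappa$.* Let $\beta_S=\|\tilde f\|_{L^2(\mathcal S_S)}$. Plancherel's theorem in $\log r$, applied to $f$ and $rf'$, gives $\beta_S\lesssim\min(1,RT/S)$. In particular, $\tilde f$ is integrable. Write $g=\sum_Sg_S$, where
$$f_S(r)=\frac1{2\pi}\int_{\mathcal S_S}\tilde f(s)r^{is}ds,\qquad g_S(x)=R^{-2}f_S(\kappa|x|)\,1\{|x|^2\in\mathcal N\}.$$
Plancherel's theorem in $\log\kappa$, for each of the $O(R^3)$ points $x$, gives
$$\int_I\|g_S\|_2^2\,d\kappa\lesssim\beta_S^2/R .$$

Next put $A_\kappa(\vartheta)=\sum_{\nu\in\mathcal N}f_S(\kappa\sqrt\nu)\,\mathrm e(-\vartheta\nu)$. By orthogonality,
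$$\hat g_S(k)=R^{-2}\int_{-1/2}^{1/2}A_\kappa(\vartheta)\sum_{x\in[-N,N]^3}\mathrm e(\vartheta|x|^2)\,e^{-ik\cdot x}\,d\vartheta .$$
The inner sum has modulus at most $V(\vartheta)^3$ for every $k$. Plancherel's theorem in $\log\kappa$ also gives $\|A_\kappa(\vartheta)\|_{L^2(I,d\kappa)}\lesssim\beta_SY_S(\vartheta)$. By Minkowski's inequality and (A.5),
$$\Big(\int_I\|\hat g_S\|_\infty^2\,d\kappa\Big)^{1/2}\lessapprox\beta_S\big(R/S+S^{1/2}R^{-1/2}\big).$$
Use $\|\hat g_S\|_4^2\le\|\hat g_S\|_\infty\|g_S\|_2$, apply the Cauchy–Schwarz inequality in $\kappa$, and sum over $S$. We obtain
$$\Big(\int_I\|\hat g\|_4^2\,d\kappa\Big)^{1/2}\lessapprox R^{1/4}\sum_S\beta_SS^{-1/2}+R^{-1/2}\sum_S\beta_SS^{1/4}.$$
The last term is $O((T/R)^{1/4})=O(R^{-1/10})$. In the first term, the part with $S>T$ is $O(R^{1/4}T^{-1/2})=O(R^{-1/20})$. For each of the $O(\log2R)$ values $S\le T$, we have $\beta_SS^{-1/2}\lesssim\sup_{|s|\le T}|\tilde f(s)|$. ∎

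With $r=\kappa|x|>0$, the kernel of the shell is exactly
$$a(x)=\frac{\kappa^3}{2\pi^2}\,\frac{\Theta(r)}{r^2},\qquad \Theta(r)=P(r,\rho r)+\frac{\sin r-\sin\rho r}{r},\qquad P(\theta)=\rho\cos\theta_2-\cos\theta_1 .$$
For $\sigma\in\{0,1\}$ and real $t$, put $\Phi_t^\sigma(u)=(\operatorname{sgn}u)^\sigma|u|^{1+it}$, with $\Phi^\sigma_t(0)=0$. This function is multiplicative and has Lipschitz constant at most $1+|t|$. Let $\gamma^\sigma_m(t)$, $m\in\mathbb Z^2$, be the Fourier coefficients of $\Phi_t^\sigma\circ P$.

Fix a smooth $w\ge0$, supported in $[1,4]$, with $\sum_{j\in\mathbb Z}w(2^{-j}r)=1$ for $r>0$. For $|t|\le T$, the function
$$f^\sigma_{R,t}(r)=w(r/R)\,(r/R)^{-2}\,r^{-2it}\big(\Phi_t^\sigma(\Theta(r))-\gamma^\sigma_0(t)\big)$$
does not depend on $\kappa$ and satisfies the hypotheses of Lemma A.2. The next lemma uses (4.4) to bound its low frequencies.

**Lemma A.3.** *We have $\gamma_0^1(t)=0$ and $|\gamma_0^0(t)|\lesssim(1+|t|)^{-1}$. For both values of $\sigma$,*
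$$\int_{-T}^T\sup_{|s|\le T}|\tilde f^\sigma_{R,t}(s)|^2\,\frac{dt}{1+|t|}\lessapprox(T/R)^{4/3}=R^{-8/15}.$$

*Proof.* The first claim holds because $P$ changes sign under the shift by $(\pi,\pi)$.

For the second, note that $P$ has four critical points. They are nondegenerate, with values $\pm1\pm\rho\ne0$. Use a smooth partition of unity. Near the critical points, stationary phase in two variables gives $O(1/|t|)$. Elsewhere $P$ can serve as a coordinate, which leads to integrals $\int|u|^{1+it}\varphi(u)\,du$ with $\varphi\in C_c^\infty$. These are $O(1/|t|)$ after one integration by parts.

We now drop $\sigma$ from the notation. The coefficients satisfy
$$\sum_m|m|^2|\gamma_m(t)|^2\lesssim(1+|t|)^2,\qquad \sup_m\int_{\mathbb R}|\gamma_m(t)|^2dt\lesssim1. \tag{A.6}$$
The first bound follows from the Lipschitz constant. For the second, the probability density $\varrho$ of $P$ is a convolution of two arcsine densities. Each lies in $L^{4/3}$, so $\varrho\in L^2$, and $\varrho$ has compact support. In the variable $v=\log|P|$, the coefficient $\gamma_m(t)$ is the Fourier transform of a function bounded by $e^{2v}(\varrho(e^v)+\varrho(-e^v))$. This bound is square integrable, and Plancherel's theorem applies.

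In $f_{R,t}$, replace $\Phi_t(\Theta(r))$ by the Fejér mean of order $R^2$ of $\Phi_t\circ P$, evaluated at $(r,\rho r)$. The uniform error is $O(T/R)$, and the constant term cancels. With $\xi_m=m_1+m_2\rho$ and $\zeta=s+2t$, we get
$$|\tilde f_{R,t}(s)|\lesssim\frac TR+\sum_{0<|m|\le2R^2}|\gamma_m(t)|\,\Big|\int w(u)\,u^{-3-i\zeta}\,e^{iR\xi_mu}\,du\Big| .$$
If $R|\xi_m|\ge2|\zeta|$, integration by parts bounds the integral by $O_j((R|\xi_m|)^{-j})$ for every $j\ge0$. Otherwise the second derivative of its phase has modulus $\gtrsim R|\xi_m|$. In both cases the integral is $O((R|\xi_m|)^{-1/2})$. Since $|\zeta|\le3T$, the terms with $R|\xi_m|>6T$ contribute $O(R^{-1})$ in total.

Group the other terms into the sets
$$\mathcal I_M=\{m:\ M\le|m|<2M,\ |\xi_m|\le6T/R\},\qquad M\le2R^2 .$$
By (4.4), the numbers $\xi_m$ with $|m|<2M$, including $\xi_0=0$, are at least $c_\varepsilon R^{-\varepsilon}/M$ apart. Hence
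$$|\mathcal I_M|\lessapprox MT/R,\qquad \sum_{m\in\mathcal I_M}(R|\xi_m|)^{-1}\lessapprox M/R .$$
Put $X_M(t)=\sum_{m\in\mathcal I_M}|\gamma_m(t)|^2$. The Cauchy–Schwarz inequality gives
$$\sup_{|s|\le T}|\tilde f_{R,t}(s)|^2\lessapprox(T/R)^2+\sum_M(M/R)\,X_M(t).$$
By (A.6), $X_M\lesssim(1+|t|)^2/M^2$ and $\int X_M\,dt\lessapprox MT/R$. Write $X_M=X_M^{2/3}X_M^{1/3}$, use the pointwise bound on the first factor, and apply Hölder's inequality:
$$\frac MR\int_{-T}^T\frac{X_M\,dt}{1+|t|}\lesssim\frac MR\,M^{-4/3}\,T\Big(\int X_M\,dt\Big)^{1/3}\lessapprox(T/R)^{4/3}.$$
There are $O(\log2R)$ values of $M$, so the lemma follows. ∎

*Choice of $\kappa$.* Put $g^\sigma_{R,t}(x)=R^{-2}f^\sigma_{R,t}(\kappa|x|)$ and
$$Z_R^2=\sum_{\sigma=0}^1\int_{-T}^T\|\hat g^\sigma_{R,t}\|_4^2\,\frac{dt}{1+|t|}.$$
Lemmas A.2 and A.3 give $\int_IZ_R^2\,d\kappa\lessapprox R^{-1/30}$. So $\sum_RR^{1/40}Z_R^2<\infty$ for almost every $\kappa$. Fix such a $\kappa$, and allow constants to depend on it. Then $Z_R\lesssim R^{-1/80}$. This choice does not involve $\tau$.

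Let $w_R(x)=w(\kappa|x|/R)$ and $h^\sigma_{R,t}=w_R\,\Phi^\sigma_t(a)$. By multiplicativity, $h^\sigma_{R,t}$ is a bounded multiple of $g^\sigma_{R,t}$, plus a function of size $O(|\gamma_0^\sigma(t)|R^{-2})$ supported on $O(R^3)$ points. For $R\le R'$ and $|t|\le T=R^{3/5}$, the inequalities of Hölder and Young give
$$\|h^\sigma_{R,t}*h^\sigma_{R',t}\|_2\lesssim\|\hat g^\sigma_{R,t}\|_4\|\hat g^\sigma_{R',t}\|_4+|\gamma_0^\sigma(t)|\,R\,(R')^{-1/2}, \tag{A.7}$$
$$\|\hat h^\sigma_{R,t}\|_4\lesssim\|\hat g^\sigma_{R,t}\|_4+|\gamma_0^\sigma(t)|\,R^{1/4}. \tag{A.8}$$

*SpAMM.* Let $\Pi_\tau^{R,R'}$ be the sum defining $\Pi_\tau$, with the weight $w_R(y)w_{R'}(z)$ inserted. It is symmetric in $R$ and $R'$. We claim that, uniformly for $0\le\tau<1$ and $R\le R'$,
$$\|\Pi_\tau^{R,R'}\|_2\lesssim(R')^{-1/80}\log2R'. \tag{A.9}$$
Products of magnitude below $(2R')^{-10}$ contribute $O((R')^{-10+9/2})$, so we may assume $\tau\ge(2R')^{-10}$. Apply (T4) with $J=[\log\tau,0]$ and $T=R^{3/5}$. For $|t|\le T$,
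$$|\hat B_-(t)|\lesssim\frac{\log2R'}{1+|t|},\qquad |\hat B_+(t)-\hat B_-(t)|\lesssim\frac1T .$$
A nonzero product is retained exactly when $\log|a(y)a(z)|\in J$. Replacing $1_J$ by $B_-$ turns $\Pi_\tau^{R,R'}$ into
$$\frac1{2\pi}\int_{-T}^T\hat B_-(t)\,h^1_{R,t}*h^1_{R',t}\,dt .$$
The error of this replacement is bounded pointwise by the nonnegative function
$$\frac1{2\pi}\int_{-T}^T\big(\hat B_+(t)-\hat B_-(t)\big)\,h^0_{R,t}*h^0_{R',t}\,dt .$$
By (A.7), the bounds on $\gamma_0^\sigma$ and the Cauchy–Schwarz inequality,
$$\|\Pi_\tau^{R,R'}\|_2\lesssim\big(Z_RZ_{R'}+R\,(R')^{-1/2}/T\big)\log2R' .$$
Since $R(R')^{-1/2}/T\le(R')^{-1/10}$, this proves (A.9).

The remaining weight $1-\sum_Rw_R$ has finite support. By Young's inequality, its block with $w_{R'}$ has norm $O((R')^{-1/2})$.

Put $R_*=\tau^{-1/5}$, and compare $\Pi_\tau$ with $\Pi_0=a*a$ block by block. In the blocks with both scales at most $R_*$, each omitted product has magnitude below $\tau$. These blocks contribute $O(\tau R_*^{9/2})$ in total. By (A.9), the others contribute $O(R_*^{-1/100})$. Hence $e_{\rm sp}(\tau)=O(\tau^{1/500})$.

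*Truncmul.* Apply the same replacement, with $R'=R$, to $w_Ra_\tau=w_R\,a\,1_J(\log|a|)$. The main term and the pointwise error bound are the two integrals above, with a single factor $h^\sigma_{R,t}$. If $|f|\le g$ pointwise, then $\|\hat f\|_4\le\|\hat g\|_4$, because $\|\hat f\|_4^2=\|f*f\|_2$. So (A.8) gives, uniformly for $0\le\tau<1$,
$$\|\widehat{w_Ra_\tau}\|_4\lesssim\big(Z_R+R^{1/4}/T\big)\log^2 2R\lesssim R^{-1/80}\log^2 2R .$$
Splitting at $R_*$ as before, we find
$$\|\hat a_\tau-\hat a\|_4\lesssim\tau R_*^{9/4}+R_*^{-1/100}\lesssim\tau^{1/500}.$$
Finally, $e_{\rm tr}=\|\hat a_\tau^2-\hat a^2\|_2\le\|\hat a_\tau-\hat a\|_4^2+2\|\hat a_\tau-\hat a\|_4$, which completes the proof. ∎

## References

[1] A. G. Artemov, *Approximate multiplication of nearly sparse matrices with decay in a fully recursive distributed task-based parallel framework*, arXiv:1906.08148, 2019.

[2] A. G. Artemov and E. H. Rubensson, *Sparse approximate matrix-matrix multiplication for density matrix purification with error control*, arXiv:2005.10680, 2020.

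[3] M. Benzi, P. Boito, and N. Razouk, *Decay properties of spectral projectors with applications to electronic structure*, SIAM Rev., 55:3–64, 2013.

[4] M. Challacombe and N. Bock, *Fast multiplication of matrices with decay*, arXiv:1011.3534, 2010.

[5] M. Challacombe, T. Haut, and N. Bock, *A N-body solver for square root iteration*, arXiv:1508.05856, 2015.

[6] S. W. Graham and G. Kolesnik, *Van der Corput's Method of Exponential Sums*, Cambridge University Press, 1991.

[7] C. S. Herz, *Fourier transforms related to convex sets*, Ann. of Math., 75:81–92, 1962.

[8] S. V. Konyagin and V. N. Temlyakov, *Convergence of greedy approximation II. The trigonometric system*, Studia Math., 159:161–184, 2003.

[9] T. W. Körner, *Divergence of decreasing rearranged Fourier series*, Ann. of Math., 144:167–180, 1996.

[10] S. Kuratsubo and E. Nakai, *Multiple Fourier series and lattice point problems*, arXiv:2011.06178, 2020.

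[11] N. R. Quintero, J. A. Cuesta, and R. Alvarez-Nodarse, *Symmetries shape the current in ratchets induced by a biharmonic driving force*, Phys. Rev. E, 81:030102(R), 2010.

[12] J. D. Vaaler, *Some extremal functions in Fourier analysis*, Bull. Amer. Math. Soc., 12:183–216, 1985.

[13] R. C. Vaughan, *The Hardy–Littlewood Method*, 2nd ed., Cambridge University Press, 1997.

[14] Z. Wang, G.-W. Chern, C. D. Batista, and K. Barros, *Gradient-based stochastic estimation of the density matrix*, arXiv:1711.10570, 2017.
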